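# From No Spurious Minima to a Condition-Free Rate: Damped SP2 for Low-Rank Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

The SP2 method of Li, Swartworth, Takáč, Needell and Gower moves to the nearest root of a local quadratic model of the loss. It was designed for non-convex and badly conditioned problems, but its rates were proved for sums of convex quadratics. We study it on factored low-rank matrix sensing, with measurements that are injective on matrices of rank at most twice the factor width.

We prove that a full-batch SP2 step with backtracking removes a fixed fraction of the loss, unless the current iterate is an exact spurious local minimum of a slightly reweighted problem. If small reweightings create no such minima, the method therefore converges linearly from every starting point, without tuning. The rate depends only on the width, the injectivity constant and the size of the allowed reweightings, and it survives over-parameterization.

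This yields a global rate independent of the condition number of the target, up to the restricted isometry threshold for benign landscapes. It also yields a dichotomy: for almost every operator with enough measurements, either some target has a spurious local minimum, or one linear rate holds for all targets and all starts. Under the same assumptions we treat noisy labels, and we give a preconditioned variant that uses one sample per step.

## 1 Introduction

We study the problem
$$
\min_{w=(U,V)} f(w):=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w)=\tfrac12\langle A_i,UV^\top-M\rangle^2, \tag{1}
$$
where $U\in\mathbb R^{d_1\times k}$ and $V\in\mathbb R^{d_2\times k}$. The target $M$ has rank at most $r$, with $1\le r\le k$, and is known only through the labels $\langle A_i,M\rangle$. Thus (1) is a non-convex problem that satisfies interpolation.

In the *symmetric model* we impose $U=V$ and $M\succeq0$, and the $A_i$ and all measured matrices are symmetric. Our results hold for both models unless stated otherwise.

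Put $d=d_1+d_2$ and regard $w$ as a stacked $d\times k$ matrix. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. Let
$$
\mathcal A(X)=n^{-1/2}\big(\langle A_i,X\rangle\big)_{i=1}^n,\qquad F(w)=\mathcal A(UV^\top-M),
$$
so that $f=\frac12\|F\|^2$.

**Assumption 1.1 (Restricted injectivity).** There is $\alpha>0$ such that
$$
\alpha\|X\|\le\|\mathcal A(X)\|\le\|X\|\qquad\text{whenever }\operatorname{rank}X\le2k.
$$

The upper bound only fixes the scale of the data. The constant $\alpha$ need not be close to one.

The stochastic Polyak method [2] projects the iterate onto the zero set of a linearized loss. Li et al. [1] replaced the linearization by the quadratic expansion and called the result SP2. They wanted a second order method that handles non-convexity, needs little tuning because it is insensitive to conditioning, and is incremental. They proved rates for sums of convex quadratics, and tested the method on non-convex problems that included a factored low-rank model.

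We ask when these goals can be met on (1). A spurious local minimum stops any local descent method. But the absence of such minima does not by itself give a rate. If $M$ is badly conditioned, the saddle points of $f$ are almost flat. If $k>\operatorname{rank}M$, the global minima are degenerate as well.

Our main result is that spurious local minima are nevertheless essentially the only obstacle. Say that the problem has *margin* $\eta$ if no reweighted loss $\frac12\|\Gamma F\|^2$ with $\|\Gamma-I\|_2\le\eta$ has a balanced spurious local minimum (Definition 4.1). Under Assumption 1.1 and this condition, a damped full-batch SP2 method reduces the loss by a factor $\varepsilon$, from every start, in
$$
O\big(k^{3/2}\alpha^{-9}\eta^{-3}\log(1/\varepsilon)\big) \tag{2}
$$
iterations. The method knows neither $\alpha$ nor $\eta$. The singular values of $M$ do not appear in (2).

The proof is a backward error argument. If the gradient and the negative curvature at a point are both small relative to the residual, then a small rank-one change of the weights turns that same point into a local minimum.

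Two limits should be stated at the outset. First, we modify the method of [1]. Projection onto one equation at a time cannot have a uniform linear rate (Proposition 3.1), so our single-sample variant uses a $k\times k$ preconditioner. Second, observing a proper subset of the entries violates Assumption 1.1, so we do not cover matrix completion.

Section 2 reviews earlier work and Section 3 defines the methods. Section 4 gives the convergence theory, and Section 5 relaxes interpolation. All proofs are in the appendix.

## 2 Related Work

**Benign landscapes.** Under a restricted isometry property (RIP), factored matrix sensing has no spurious local minima [5, 6]. Zhang [7] proved this in the symmetric model for RIP constants below $1/(1+\sqrt{r/k})$. See McRae and Zhang [9] for sharp guarantees with rectangular factors.

Passing from such statements to rates has been a separate task. Bi, Zhang and Lavaei [10] obtain global linear convergence of perturbed gradient descent at the exact rank, with constants that depend on the target. Zhang [8, Proposition 1.3] shows that the absence of spurious second order critical points implies a qualitative strict saddle property. He notes that this gives no rate, and leaves rates in his over-parameterized regime as future work. Theorem 4.2 supplies a quantitative implication for least squares losses, and its hypothesis concerns only local minima.

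**Rates that ignore conditioning.** Scaled gradient descent [11] has such a rate after a spectral initialization. Preconditioned gradient descent [12] extends this to $k>r$, in a neighborhood that shrinks with the smallest nonzero eigenvalue of $M$. The global phase in [12] assumes a strict saddle property and again depends on that eigenvalue. The method of [13] uses a small random start and an RIP constant that shrinks with the condition number. Long Polyak steps give nearly linear local convergence in [14].

Hard thresholding [15] has a global condition-free rate under RIP. It is not a local method on the factors, and its guarantee does not follow from a benign landscape. Single-sample methods with local guarantees for matrix completion appear in [16, 17]. We know of no earlier result that derives a global condition-free rate from the absence of spurious minima.

**Ideas we use.**

- Aiming at an intermediate level comes from level methods [3], and our acceptance test is that of trust region methods [4].
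- The local norm and the preconditioner are those of [12].
- Zhang, Sojoudi and Lavaei [18] introduced the search for an operator that makes a given point spurious. Measuring difficulty by the distance to a bad instance is classical [19].
- Our rank-deficient case quantifies the optimality certificate in [20]; see also [12].
- The single-sample analysis uses the coupling and "improve or localize" arguments of [21].

## 3 The Damped SP2 Method

For a direction $h=(H,K)$, with $H=K$ in the symmetric model, define
$$
Dh=HV^\top+UK^\top,\qquad Jh=\mathcal A(Dh),\qquad Q(h)=\mathcal A(HK^\top).
$$
Then $F(w+h)=F+Jh+Q(h)$, where $F=F(w)$. Consequently
$$
\langle\nabla f(w),h\rangle=\langle F,Jh\rangle,\qquad \nabla^2f(w)[h,h]=\|Jh\|^2+2\langle F,Q(h)\rangle. \tag{3}
$$
Let $q(h)$ and $q_i(h)$ be the second order expansions of $f(w+h)$ and $f_i(w+h)$. The error of the model is
$$
f(w+h)-q(h)=\langle Jh,Q(h)\rangle+\tfrac12\|Q(h)\|^2. \tag{4}
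$$

We call $w$ *balanced* if $U^\top U=V^\top V$, and denote this $k\times k$ matrix by $\Sigma$. Every product $UV^\top$ has a balanced factorization, obtained from its thin singular value decomposition. In the symmetric model every point is balanced.

### 3.1 Backtracking on the Level

**Algorithm 1 (Damped SP2, one iteration).**

1. If $w$ is not balanced, replace it by a balanced factorization of $UV^\top$.
2. For $\ell=f(w),\,f(w)/2,\,f(w)/4,\dots$, compute
$$
h\in\operatorname{argmin}\|h\|^2\quad\text{s.t.}\quad q(h)=f(w)-\ell. \tag{5}
$$
3. Accept the first $\ell$ for which (5) is feasible and $f(w+h)\le f(w)-\ell/2$. Return $w^+=w+h$.

If $\nabla f(w)=0$ and $\nabla^2f(w)\succeq0$, no level is feasible and we set $w^+=w$. Elsewhere the search terminates, because $\|h\|^2=O(\ell)$ as $\ell\to0$ and then (4) is $O(\ell^{3/2})$.

The first trial is the SP2 step of [1], applied to $f$. Every trial is a projection onto a quadric. As described in [1], it can be computed from an eigendecomposition of the Hessian and a scalar search. The iterates do not change when $f$ is multiplied by a positive constant.

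### 3.2 One Sample per Step

For factored models, Li et al. project exactly onto one equation $f_i=0$ at a time. This cannot have a uniform linear rate, even with ideal measurements.

**Proposition 3.1.** There is a symmetric instance with $d_1=k=2$, in which $\mathcal A$ is an isometry, with the following property. Let $w^{t+1}$ be a Euclidean projection of $w^t$ onto $\{f_{i_t}=0\}$, under any sampling rule. Then there are no constants $C$ and $\varrho<1$ such that $\mathbb E f(w^t)\le C\varrho^tf(w^0)$ for all $t$ and $w^0$.

Instead we repeatedly linearize the quadratic model, as SP2$^+$ does in [1]. We draw a fresh sample each time and take a fixed, preconditioned step.

Let $B\ge\max_i\|A_i\|_2^2$ and $N$ be positive integers, and set
$$
T=kBN^7,\qquad \gamma=N/T,\qquad \rho=N^{-3/2}.
$$
All samples below are independent and uniform.

**Algorithm 2 (Incremental variant, one round).**

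1. Balance $w$. Let $\hat s^2$ be four times the average of $f_i(w)$ over $T$ samples. If $\hat s=0$, return $w$. Otherwise put $\Lambda=\Sigma+\hat sI$ and $z(h)=h\Lambda^{1/2}/\hat s$.
2. Draw a direction $h^0$ such that $z(h^0)$ is uniform on the sphere of radius $N^{-3}$ in the space of directions.
3. Until $j=T$ or $\|z(h^j)\|>\rho$, sample $i$ and set
$$
h^{j+1}=h^j-\gamma\big(\nabla f_i(w)+\nabla^2f_i(w)h^j\big)\Lambda^{-1}.
$$
4. Let $h$ be the last iterate. Return $w+h$ if $\|z(h)\|\le1$, and $w$ otherwise.

Each inner step needs one gradient and one Hessian-vector product of a single loss. The method stores only $w$, $h$ and a $k\times k$ matrix.

## 4 Convergence Theory

Assumption 1.1 is in force unless a statement replaces it.

### 4.1 Slow Points Are Local Minima of Nearby Problems

**Definition 4.1.** Let $0<\eta<1$. A point $w$ with $F(w)\ne0$ is an *$\eta$-trap* if it is a local minimizer of
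$$
f_\Gamma=\tfrac12\|\Gamma F\|^2\qquad\text{for some }\Gamma\in\mathbb R^{n\times n}\text{ with }\|\Gamma-I\|_2\le\eta.
$$
Problem (1) has *margin* $\eta$ if no balanced point is an $\eta$-trap.

All the losses $f_\Gamma$ encode the same interpolation equations. Only the norm on the residual changes.

At a balanced point with residual $s=\|F(w)\|>0$, define the local norm
$$
\|h\|_w^2=\frac{\|h\Sigma^{1/2}\|^2}{s^2}+\frac{\|h\|^2}{s}.
$$
Since $\|h\Sigma^{1/2}\|^2=\|HV^\top\|^2+\|UK^\top\|^2$, we have
$$
\|Jh\|\le\sqrt2\,s\|h\|_w,\qquad \|Q(h)\|\le\tfrac12\|h\|^2\le\tfrac s2\|h\|_w^2. \tag{6}
$$
The rates are expressed through the constant
$$
\mu=\frac{\eta\alpha^3}{68\sqrt k}.
$$

**Theorem 4.2.** Let $w$ be balanced with $s>0$. If $w$ is not an $\eta$-trap, there is a direction with $\|h\|_w=1$ such that
$$
\langle\nabla f(w),h\rangle\le-\mu^{3/2}s^2\qquad\text{or}\qquad\nabla^2f(w)[h,h]\le-\mu s^2. \tag{7}
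$$

Unlike the usual strict saddle property, (7) excludes no neighborhood of the solutions. This is why no separate local phase is needed.

The theorem has a converse up to polynomial factors. Suppose that a balanced $w$ is an $\eta$-trap. Then $\|\Gamma^\top\Gamma-I\|_2\le3\eta$. The optimality conditions for $f_\Gamma$, together with (3) and (6), give $|\langle\nabla f(w),h\rangle|\le5\eta s^2$ and $\nabla^2f(w)[h,h]\ge-9\eta s^2$ whenever $\|h\|_w=1$.

### 4.2 The Global Rate

**Theorem 4.3.** If $w$ is balanced and is not an $\eta$-trap, then Algorithm 1 gives $f(w^+)\le(1-\mu^3/400)f(w)$ after $O(\log(1/\mu))$ trials. Hence, if (1) has margin $\eta$, then for every $w^0$,
$$
f(w^t)\le\Big(1-\frac{\mu^3}{400}\Big)^tf(w^0).
$$

The start may be $w^0=0$, or any other saddle point. Algorithm 1 projects in the Euclidean norm, and the local norm appears only in its analysis.

A reweighting changes each norm $\|\mathcal A(X)\|$ by a factor between $1-\eta$ and $1+\eta$. Landscape theorems that rest on strict inequalities between such norms therefore come with a margin. RIP is the main example.

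**Corollary 4.4.** In place of Assumption 1.1, suppose that
$$
(1-\delta)\|X\|^2\le\|\mathcal A(X)\|^2\le(1+\delta)\|X\|^2\quad\text{for }\operatorname{rank}X\le2k, \tag{8}
$$
with $\delta<\delta_*:=1/(1+\sqrt{r/k})$. Then every target of rank at most $r$ has margin $(\delta_*-\delta)/3$. From every start, Algorithm 1 reaches $f(w^t)\le\varepsilon f(w^0)$ within
$$
O\Big(\frac{k^{3/2}}{(\delta_*-\delta)^3(1-\delta)^{9/2}}\log\frac1\varepsilon\Big)
$$
iterations.

For Gaussian measurements, (8) holds with $\delta=1/4$ with high probability once $n\ge Cdk$ [23]. The iteration count is then $O(k^{3/2}\log(1/\varepsilon))$. Neither it nor the sample size involves the condition number of $M$.

In the symmetric model with $k<d_1$ and $r\in\{1,k\}$, the threshold cannot be raised. At $\delta=\delta_*$, Zhang [7, Theorem 1.2] constructs a point with $f>0$, $\nabla f=0$ and $\nabla^2f\succeq0$. Algorithm 1 cannot leave it.

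For generic measurements, neither RIP nor a margin has to be assumed.

**Theorem 4.5 (Dichotomy).** Let $n\ge2dk$. For Lebesgue almost every $(A_1,\dots,A_n)$, exactly one of the following holds.

1. For some target of rank at most $r$, the loss has a balanced local minimizer with $f>0$.
2. There is $\varrho<1$ such that Algorithm 1 satisfies $f(w^t)\le\varrho^tf(w^0)$ for every target of rank at most $r$, every $w^0$ and every $t$.

Here $\varrho$ depends on the operator, and we give no explicit bound on it. The second alternative covers targets of arbitrarily large condition number with a single rate.

### 4.3 More Parameters than Data

Assumption 1.1 limits the width in terms of $n$. In the symmetric model, wide factors need neither this assumption nor a margin, provided that an error bound holds on the positive semidefinite cone.

**Proposition 4.6.** In the symmetric model, replace Assumption 1.1 by the following: for some $\beta>0$,
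$$
\|\mathcal A(X)\|\le\|X\|_*\ \text{ for all }X,\qquad \|\mathcal A(X-M)\|\ge\beta\|X-M\|_*\ \text{ for all }X\succeq0 .
$$
For every width $k\ge r+8/\beta^2$ and every start, Algorithm 1 satisfies $f(w^t)\le(1-\beta^3/3200)^tf(w^0)$.

This rate does not deteriorate as $k$ grows. By the robust null space property [24], $O(dr)$ Gaussian measurements and one suitably weighted trace measurement give $\beta$ of order $r^{-1/2}$ with high probability. Related landscape results for wide factors are due to McRae [25].

### 4.4 The Incremental Rate

**Theorem 4.7.** Suppose that (1) has margin $\eta$. Let $N_*=C\mu^{-1}\log(dk/\mu)$, where $C$ is a sufficiently large absolute constant.

1. If $N\ge N_*$, then a round of Algorithm 2 from any point satisfies
$$
\mathbb E f(w^+)\le\Big(1-\frac1{3N^4}\Big)f(w).
$$
Thus $O(kBN^{11}\log(1/\varepsilon))$ samples give $\mathbb Ef(w^t)\le\varepsilon f(w^0)$.
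2. If round $t$ uses $N=\lceil t^{1/8}\rceil$, the same accuracy is reached after $kB\cdot\operatorname{poly}(N_*,\log(1/\varepsilon))$ samples.

The second schedule uses the bound $B$ and the normalization in Assumption 1.1. It needs no knowledge of $\alpha$, $\eta$ or the spectrum of $M$.

For Gaussian measurements with $Cdk\le n\le e^d$, we can take $B=O(d)$ with high probability. The first bound is then $d\cdot\operatorname{poly}(k,\log d)\log(1/\varepsilon)$. We have not optimized the exponents, and they are too large to serve as practical settings.

## 5 Beyond Interpolation

Suppose that the labels are perturbed, so that Algorithm 1 is run on $\tilde f=\frac12\|F-\xi\|^2$ for some $\xi\in\mathbb R^n$. This also covers a target that is only close to low rank. We measure the perturbation by
$$
\nu=\max\{\langle\xi,\mathcal A(X)\rangle:\ \|X\|=1,\ \operatorname{rank}X\le2k\}.
$$

**Theorem 5.1.** Suppose that Assumption 1.1 holds and that the noiseless problem has margin $\eta$. Let $X^t=U^t(V^t)^\top$ be the iterates of Algorithm 1 on $\tilde f$. From every start,
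$$
\|X^t-M\|^2\le\frac3{\alpha^2}\max\Big\{\Big(1-\frac{\mu^3}{600}\Big)^t\|X^0-M\|^2,\ \frac{9\nu^2}{\mu^3}\Big\}.
$$

Nothing is assumed about the landscape of $\tilde f$, and the method does not need its optimal value. Backtracking takes the place of the slack variable in [1].

## 6 Conclusion

For injective low-rank measurements, damped SP2 can be slow only at a spurious local minimum of a nearby weighted problem. A robustly benign landscape thus gives a global linear rate that ignores the spectrum of the target, and a preconditioned single-sample variant inherits this property.

Two questions remain open here. The first is whether a similar backward error statement holds for matrix completion, where injectivity can be expected only on incoherent matrices. The second is the optimal dependence on $k$ and $\eta$.

## A The Backward Error Argument

Throughout the appendix we write
$$
X=UV^\top,\qquad R=X-M,\qquad S=\mathcal A^*F,
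$$
so that $\langle S,R\rangle=\|F\|^2$. At a balanced point, $\sigma$ is the smallest eigenvalue of $\Sigma$ and $e$ is a corresponding unit eigenvector. The nonzero singular values of $X$ are the nonzero eigenvalues of $\Sigma$.

Replacing $(w,M,\xi)$ by $(cw,c^2M,c^2\xi)$, for $c>0$, commutes with both algorithms and preserves traps. Moreover $\|ch\|_{cw}=\|h\|_w$. We may therefore normalize $s=1$.

### A.1 Lifting Tangent Matrices

Fix a balanced $w$ with $s=1$, and a threshold $t>0$. Let $\Pi$ be the spectral projector of $\Sigma$ onto the eigenvalues greater than $t$. Let $P_U$ and $P_V$ project onto the ranges of $U\Pi$ and $V\Pi$, and put
$$
\mathcal T=\{Y:\ P_U^\perp YP_V^\perp=0\}.
$$

**Lemma A.1.** There is a linear map $Y\mapsto h_Y$ on $\mathcal T$ such that
$$
Dh_Y=Y,\qquad h_Y=h_Y\Pi,\qquad \|h_Y\|_w^2\le(1+1/t)\|Y\|^2 .
$$

*Proof.* Take
$$
H=(I-\tfrac12P_U)YV(\Sigma\Pi)^\dagger,\qquad K=(I-\tfrac12P_V)Y^\top U(\Sigma\Pi)^\dagger .
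$$
These coincide in the symmetric model. We have $HV^\top=(I-\frac12P_U)YP_V$ and $UK^\top=P_UY(I-\frac12P_V)$, whose sum is $Y$. Also
$$
\|h_Y\Sigma^{1/2}\|^2=\|P_U^\perp YP_V\|^2+\|P_UYP_V^\perp\|^2+\tfrac12\|P_UYP_V\|^2\le\|Y\|^2 .
$$
Since $h_Y=h_Y\Pi$, it follows that $\|h_Y\|^2\le\|Y\|^2/t$. ∎

### A.2 Proof of Theorem 4.2

Normalize $s=1$, so that $\|R\|\le1/\alpha$. Suppose that (7) fails. Then for all $h$,
$$
|\langle F,Jh\rangle|\le\mu^{3/2}\|h\|_w,\qquad \|Jh\|^2+2\langle F,Q(h)\rangle\ge-\mu\|h\|_w^2. \tag{9}
$$
We show that $w$ is an $\eta$-trap. Put $\tau=\alpha/(16\sqrt k)$, and note that $\mu\le\tau\le1$.

**Step 1: $\sigma>\tau$.** Suppose that $\sigma\le\tau$. Let $x,y$ be unit vectors, equal in the symmetric model. The direction $h=(xe^\top,ye^\top)$ has $\|Jh\|^2\le4\sigma$ and $\|h\|_w^2=2\sigma+2\le4$. By (9),
$$
\langle S,xy^\top\rangle\ge-2\sigma-2\mu\ge-4\tau. \tag{10}
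$$

Apply Lemma A.1 with $t=k^{-1/2}$. Let $w_2=(U_2,V_2)=w(I-\Pi)$, and define
$$
Y=R-P_U^\perp RP_V^\perp,\qquad M_\perp=P_U^\perp MP_V^\perp,\qquad h=h_Y+\tfrac12w_2 .
$$
We have $P_U^\perp RP_V^\perp=U_2V_2^\top-M_\perp$ and $Dw_2=2U_2V_2^\top$. Hence
$$
R=Dh-M_\perp .
$$

The two parts of $h$ are orthogonal in the local norm, so
$$
\|h\|_w^2\le\frac{1+\sqrt k}{\alpha^2}+\frac{kt^2+kt}2\le\frac{3\sqrt k}{\alpha^2}.
$$
Furthermore $\|M_\perp\|\le\|R\|+\sqrt k\,t\le2/\alpha$. Since $M_\perp$ has rank at most $k$, we get $\|M_\perp\|_*\le2\sqrt k/\alpha$.

Apply (10) to the singular vectors of $M_\perp$. This is allowed in the symmetric model, where $M_\perp\succeq0$. We obtain
$$
1=\langle S,R\rangle=\langle F,Jh\rangle-\langle S,M_\perp\rangle
\le\frac{\sqrt3\,k^{1/4}\mu^{3/2}}\alpha+\frac{8\tau\sqrt k}\alpha
\le\frac{\sqrt3}{68}+\frac12 ,
$$
which is a contradiction.

**Step 2: the residual is almost normal.** Now apply Lemma A.1 with $t=\tau$. By Step 1, $\Pi=I$. Thus $X$ has rank $k$, and $\mathcal T$ is the tangent space at $X$ to the manifold of rank-$k$ matrices (positive semidefinite ones in the symmetric model).

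Every $Y\in\mathcal T$ has rank at most $2k$, and $Jh_Y=\mathcal A(Y)$. Hence
$$
\|h_Y\|_w^2\le\frac{1+1/\tau}{\alpha^2}\|Jh_Y\|^2\le\frac{17\sqrt k}{\alpha^3}\|Jh_Y\|^2=\frac\eta{4\mu}\|Jh_Y\|^2. \tag{11}
$$
Write $F=F_T+F_N$, where $F_T=Jh_{Y_0}$ is the orthogonal projection of $F$ onto $\mathcal A(\mathcal T)$. By (9) and (11),
$$
\|F_T\|^2=\langle F,Jh_{Y_0}\rangle\le\mu^{3/2}\sqrt{\eta/(4\mu)}\,\|F_T\|.
$$
Therefore $\|F_T\|\le\mu$ and $\|F_N\|\ge\sqrt{1-\mu^2}$.

**Step 3: the reweighting.** Put $\zeta=1-\eta/2$ and
$$
\Gamma=I-\frac{(F-\zeta F_N)F_N^\top}{\|F_N\|^2}.
$$
Then $\|\Gamma-I\|_2\le\|F_T\|/\|F_N\|+\eta/2\le\eta$. Direct multiplication gives
$$
\Gamma F=\zeta F_N,\qquad \Gamma^\top F_N=\zeta F_N,\qquad \Gamma v=v\quad\text{for }v\in\mathcal A(\mathcal T).
$$
So $\Gamma$ removes the tangential part of the residual and shrinks the rest, while leaving the Jacobian unchanged.

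For $h=h_Y$ we get $\langle\nabla f_\Gamma(w),h\rangle=\zeta\langle F_N,Jh\rangle=0$. Using (6), (9), (11) and $1-\zeta^2\ge3\eta/4$, we also get
$$
\begin{aligned}
\nabla^2f_\Gamma(w)[h,h]&=\|Jh\|^2+2\zeta^2\langle F_N,Q(h)\rangle\\
&=(1-\zeta^2)\|Jh\|^2+\zeta^2\big(\nabla^2f(w)[h,h]-2\langle F_T,Q(h)\rangle\big)\\
&\ge\tfrac{3\eta}4\|Jh\|^2-2\mu\|h\|_w^2\ \ge\ \tfrac\eta4\alpha^2\|Y\|^2 .
\end{aligned}
$$
Thus $Y=0$ is a strict local minimizer of $Y\mapsto f_\Gamma(w+h_Y)$.

The map that sends $Y$ to the product of the two factors of $w+h_Y$ has derivative equal to the identity of $\mathcal T$ at zero. By the inverse function theorem, it parameterizes a neighborhood of $X$ in the manifold. Every point near $w$ has its product in this neighborhood, and $f_\Gamma$ depends only on the product. Hence $w$ is a local minimizer of $f_\Gamma$, and so it is an $\eta$-trap. ∎

## B Proofs for Algorithm 1

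### B.1 Short Roots Are Accepted

The next lemma applies to $\tilde f=\frac12\|F-\xi\|^2$, including the case $\xi=0$. Identities (3) and (4) hold for $\tilde f$ and its model $\tilde q$, with $F-\xi$ in place of $F$.

**Lemma B.1.** Suppose that $\|Q(h)\|\le\frac12\|h\|^2$ and $|\langle F-\xi,Q(h)\rangle|\le\|h\|^2$ for all $h$. Let $0<m\le1$ and $0<\ell\le m^3/200$. If
$$
\tilde q(h_0)\le\tilde f(w)-\ell\quad\text{for some }h_0\text{ with }\|h_0\|^2\le4\ell/m,
$$
then the level $\ell$ passes the test of Algorithm 1.

*Proof.* By continuity, (5) is feasible, and any solution $h$ has $\|h\|^2\le4\ell/m$.

Write $\tilde q(th)-\tilde f(w)=at+bt^2$, so that $a+b=-\ell$. Since $h$ has least norm, this polynomial exceeds $-\ell$ on $[0,1)$. Its derivative at $t=1$ is therefore nonpositive. Thus $a+2b\le0$, which gives $b\le\ell$. By (3),
$$
\|Jh\|^2\le2\ell+2\|h\|^2\le10\ell/m .
$$
Also $\|Q(h)\|\le2\ell/m$. The model error (4) is thus at most
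$$
2\sqrt{10}\,(\ell/m)^{3/2}+2(\ell/m)^2\le\ell\Big(\frac1{\sqrt5}+\frac1{100}\Big)\le\frac\ell2. \qquad ∎
$$

**Lemma B.2.** Let $w$ be balanced and not an $\eta$-trap of the noiseless problem. Suppose that $s>3\nu\mu^{-3/2}$. Then every level $0<\ell\le\mu^3s^2/200$ passes the test for $\tilde f$.

*Proof.* Normalize $s=1$, so that $\nu\le\mu^{3/2}/3$. The first two hypotheses of Lemma B.1 follow from (6) and the definition of $\nu$.

Take $h$ from Theorem 4.2, and note that $\|h\|\le\|h\|_w=1$. The noise changes the first derivative along $h$ by at most $\sqrt2\nu$, and the second by at most $\nu$. Hence $\nabla^2\tilde f(w)[h,h]\le4$, and one of two cases holds.

- If $\langle\nabla\tilde f(w),h\rangle\le-\mu^{3/2}/2$, take $t=4\ell\mu^{-3/2}$. Then $2t^2\le\ell$, so $\tilde q(th)\le\tilde f(w)-2\ell+2t^2\le\tilde f(w)-\ell$.
- If $\nabla^2\tilde f(w)[h,h]\le-\mu/2$, choose the sign of $h$ so that the linear term is nonpositive, and take $t=\sqrt{4\ell/\mu}$. Then $\tilde q(th)\le\tilde f(w)-\ell$.

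In both cases $\|th\|^2\le4\ell/\mu$. Apply Lemma B.1 with $m=\mu$. ∎

### B.2 Proofs of Theorems 4.3 and 5.1

*Proof of Theorem 4.3.* We may assume $s>0$. The first trial level is $s^2/2$. By Lemma B.2 with $\xi=0$, the accepted level exceeds $\mu^3s^2/400$. This bounds the number of trials. The loss decreases by at least $\mu^3s^2/800=\mu^3f(w)/400$. Balancing does not change the loss, so the bound can be iterated. ∎

*Proof of Theorem 5.1.* Put $s_*=3\nu\mu^{-3/2}$ and
$$
E=\tilde f(w)-\tfrac12\|\xi\|^2=\tfrac12s^2-\langle\xi,F\rangle .
$$
We have $|\langle\xi,F\rangle|\le\nu s/\alpha\le ss_*/4$. Therefore
$$
\tfrac14s^2\le E\le\tfrac34s^2\quad\text{if }s>s_*,\qquad E\le\tfrac34s_*^2\quad\text{if }s\le s_* .
$$

The algorithm never increases $E$. If $s>s_*$, the first trial level is $\tilde f(w)\ge s^2/4$. Lemma B.2 then gives a decrease of at least $\mu^3s^2/800\ge\mu^3E/600$. By induction,
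$$
E_t\le\tfrac34\max\{(1-\mu^3/600)^ts_0^2,\ s_*^2\}.
$$
The claim follows from $\alpha^2\|X^t-M\|^2\le s_t^2\le\max\{4E_t,s_*^2\}$ and $s_0\le\|X^0-M\|$. ∎

### B.3 Proof of Corollary 4.4

The threshold in the next lemma is due to Zhang [7]; see also [9]. We include a short proof that covers both models. It uses the quantities of [7] and an Eckart–Young comparison in the spirit of [22].

**Lemma B.3.** If (8) holds with $\delta<\delta_*$, then every balanced local minimizer has $f=0$.

*Proof.* Suppose that $f(w)>0$, and rescale so that $\|R\|=1$. Let $P_U,P_V$ project onto the ranges of $U,V$. Write $R=Y-M_\perp$, where $M_\perp=P_U^\perp MP_V^\perp$. Put $a=\|M_\perp\|$ and $c=\|Y\|$, so that $a^2+c^2=1$.

The first order conditions are $SV=0$ and $S^\top U=0$. They give $\langle S,Y\rangle=0$. For a singular pair $x,y$ of $M_\perp$ with positive singular value, the direction $h=(xe^\top,ye^\top)$ has $\|Dh\|^2=2\sigma$. The second order condition then gives $-\langle S,xy^\top\rangle\le(1+\delta)\sigma$. Hence
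$$
0<\|F\|^2=-\langle S,M_\perp\rangle\le(1+\delta)\sigma\|M_\perp\|_* .
$$
In particular $a,\sigma>0$. Define $\psi=\|F\|^2/a$ and $b=\sigma\|M_\perp\|_*/a$. Then $\psi\le(1+\delta)b$ and $b\le\sigma\sqrt r$.

Every matrix in the span of $Y$ and $M_\perp$ has its columns in the sum of the ranges of $X$ and $M$, so its rank is at most $2k$. The compression of $\mathcal A^*\mathcal A$ to this span is therefore within $\delta$ of the identity. It maps $R$ to $-\psi M_\perp/a$, and so
$$
(a-\psi)^2+c^2\le\delta^2. \tag{12}
$$

Let $p=\operatorname{rank}M_\perp$, and let $O$ be obtained from $M_\perp$ by setting its nonzero singular values to one. The matrix $X+\sigma O$ has $k+p$ singular values that are at least $\sigma$. For $0\le t\le1$, the matrix $M_t=(P_U+tP_U^\perp)M(P_V+tP_V^\perp)$ has rank at most $r$. By the Eckart–Young theorem,
$$
(k+p-r)\sigma^2\le\|X+\sigma O-M_t\|^2\le c^2+p\sigma^2-2t^2ab+t^4a^2 .
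$$
Choose $t^2a=m:=\min(a,b)$. Then $c^2\ge(k-r)\sigma^2+m^2\ge(k/r)m^2$. With $\omega=\sqrt{r/k}$, this says that $\min(a,b)\le\omega c$.

If $a\le\omega c$, then (12) gives $1\le(1+\omega^2)c^2\le(1+\omega)^2\delta^2$.

If $b\le\omega c$, put $u=\sqrt{\delta^2-c^2}$. By (12), $a-u\le\psi$. By Cauchy–Schwarz, $ca+uc\le\sqrt{c^2+u^2}\sqrt{a^2+c^2}=\delta$. Hence
$$
1-\delta^2=(a-u)(a+u)\le(1+\delta)\,\omega\,c(a+u)\le(1+\delta)\omega\delta .
$$
Both cases give $\delta\ge1/(1+\omega)=\delta_*$, a contradiction. ∎

*Proof of Corollary 4.4.* Let $\eta=(\delta_*-\delta)/3\le1/3$ and $\|\Gamma-I\|_2\le\eta$. A multiple of $\Gamma\mathcal A$ satisfies (8) with the constant $\delta'$ given by
$$
\operatorname{artanh}\delta'=\operatorname{artanh}\delta+2\operatorname{artanh}\eta .
$$
We have
$$
2\operatorname{artanh}\eta\le\tfrac94\eta<\delta_*-\delta\le\operatorname{artanh}\delta_*-\operatorname{artanh}\delta ,
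$$
so $\delta'<\delta_*$. Lemma B.3 gives the margin. Now apply Theorem 4.3 to $\mathcal A/\sqrt{1+\delta}$, for which $\alpha^2=(1-\delta)/(1+\delta)$. ∎

### B.4 Proof of Theorem 4.5

We use three facts about semialgebraic sets [26, Chapter 2]. Sets defined by first order formulas over the reals are semialgebraic. Projections do not increase dimension. A nonempty semialgebraic set $\mathcal S$ satisfies $\dim(\overline{\mathcal S}\setminus\mathcal S)<\dim\mathcal S$.

The unit matrices of rank at most $2k$ form a set of dimension at most $2dk-1<n$. For each such $X$, the equation $\mathcal A(X)=0$ imposes $n$ independent linear conditions on $\mathcal A$. The operators that annihilate some such $X$ thus form a null set. By compactness, every other operator satisfies Assumption 1.1 after scaling.

Let $\mathcal S$ be the set of operators for which the first alternative holds. It is semialgebraic, so $\overline{\mathcal S}\setminus\mathcal S$ is null. If $\mathcal A\notin\overline{\mathcal S}$, there is $\eta\in(0,1)$ such that $\Gamma\mathcal A\notin\mathcal S$ whenever $\|\Gamma-I\|_2\le\eta$. Every target then has margin $\eta$, and Theorem 4.3 gives the second alternative.

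The alternatives exclude each other, because Algorithm 1 does not move from a balanced local minimizer. ∎

### B.5 Proof of Proposition 4.6

Normalize $s=1$, so that $\|R\|_*\le1/\beta$. We have $\beta\le1$ and $\|Q(h)\|\le\|HH^\top\|_*=\frac12\|h\|^2$.

The eigenvalues of $X$ beyond the $r$ largest sum to at most $\|R\|_*$. Hence $\sigma\le1/(\beta(k-r))\le\beta/8$.

The Powers–Størmer inequality [27] states that $\|X^{1/2}-M^{1/2}\|^2\le\|X-M\|_*$ for $X,M\succeq0$. Orthogonal Procrustes alignment therefore gives $H$ with $(U+H)(U+H)^\top=M$ and
$$
\|H\|^2=\operatorname{tr}X+\operatorname{tr}M-2\|X^{1/2}M^{1/2}\|_*\le\|X^{1/2}-M^{1/2}\|^2\le1/\beta .
$$
For $h=(H,H)$ we have $F+Jh+Q(h)=0$. Thus $\|Jh\|\le2/\beta$ and $\nabla^2f(w)[h,h]\le6/\beta^2$. Fix $0<\ell\le\beta^3/1600$.

If $\langle F,Jh\rangle\le-1/2$, take $h_0=4\ell h$. Then
$$
q(h_0)\le f(w)-2\ell+48\ell^2/\beta^2\le f(w)-\ell,\qquad \|h_0\|^2\le32\ell^2/\beta\le8\ell/\beta .
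$$

Otherwise $\langle S,HH^\top\rangle<-1/2$, so some unit vector $x$ has $x^\top Sx\le-\beta/2$. The direction $h'=(xe^\top,xe^\top)$ satisfies $\nabla^2f(w)[h',h']\le4\sigma-\beta\le-\beta/2$. With the appropriate sign, $h_0=\pm\sqrt{4\ell/\beta}\,h'$ has $q(h_0)\le f(w)-\ell$ and $\|h_0\|^2=8\ell/\beta$.

Lemma B.1 applies with $m=\beta/2$. We conclude as in the proof of Theorem 4.3. ∎

## C Proofs for the Single-Sample Methods

### C.1 Proof of Proposition 3.1

Take $M=\operatorname{diag}(1,0)$, and let $A_1,A_2,A_3$ be $\sqrt{3/2}$ times
$$
\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
Then $\mathcal A$ is an isometry on symmetric matrices. The solution set $\mathcal Z$ is compact, and the gradient $2A_iU$ of each equation is nonzero on it.

By the implicit function theorem, $\operatorname{dist}(w,\{f_i=0\})\le C_1\sqrt{f(w)}$ in a neighborhood of $\mathcal Z$. Outside that neighborhood, $\sqrt{f(w)}\ge c(1+\|w\|^2)$ for some $c>0$. Since $\mathcal Z\subset\{f_i=0\}$, the bound holds everywhere after enlarging $C_1$.

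A uniform linear rate would thus bound the expected length of the whole trajectory by $C_2\sqrt{f(w^0)}$. The trajectory would converge almost surely, with its limit in $\mathcal Z$ by Fatou's lemma.

Start from $U^0=\operatorname{diag}(1,u)$, where $\sqrt{f(w^0)}=u^2/\sqrt2$. Every solution has rank one, so $\operatorname{dist}(w^0,\mathcal Z)\ge u$. This is a contradiction for small $u>0$. ∎

### C.2 Proof of Theorem 4.7

If $s=0$ the method does not move, so assume $s>0$. Write $r_i=\langle A_i,R\rangle$. Then
$$
\mathbb E r_i^2=s^2,\qquad |r_i|\le\|A_i\|_2\|R\|_*\le\sqrt{2kB}\,s/\alpha. \tag{13}
$$

Any step that is taken has $\|z(h)\|\le1$, and hence $\|Jh\|+\|Q(h)\|\le2\hat s$. Since $\mathbb E\hat s^2=2s^2$, for every $N$ we have
$$
f(w^+)\le s^2+4\hat s^2,\qquad \mathbb Ef(w^+)\le18f(w). \tag{14}
$$

Assume now that $N\ge N_*$. In particular $N\ge C/\mu\ge C/\alpha$. We take $C$ large enough for the numerical comparisons below.

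**Step 1: the estimate of the residual.** The variable $x=\hat s^2/(2s^2)$ has mean one. By (13), its variance is at most $2kB/(\alpha^2T)\le N^{-5}$.

Let $\mathcal G$ be the event $s\le\hat s\le2s$. Outside $\mathcal G$ we have $|x-1|>1/2$, so $1+8x\le52(x-1)^2$. By (14),
$$
\mathbb E\big[f(w^+)1_{\mathcal G^c}\big]\le104N^{-5}f(w). \tag{15}
$$
Now condition on a value of $\hat s$ in $\mathcal G$, and rescale so that $\hat s=1$. Then $1/2\le s\le1$.

**Step 2: local coordinates.** Substitute $h=z\Lambda^{-1/2}$ and write
$$
p_i(z)=q_i(h)-f_i(w)=\langle g_i,z\rangle+\tfrac12\langle z,G_iz\rangle .
$$
Let $p,g,G$ be the averages over $i$. The inner loop becomes $z_{j+1}=z_j-\gamma\nabla p_{i_j}(z_j)$.

We have $\|Dh\|\le\sqrt2\|z\|$ and $\|h\|\le\|z\|\le\|h\|_w$. Thus $\|G\|_2\le3$, and the model error (4) is at most $\|z\|^3$ when $\|z\|\le1$. Theorem 4.2 gives
$$
\|g\|\ge\mu^{3/2}/4\qquad\text{or}\qquad\lambda_{\min}(G)\le-\mu/4. \tag{16}
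$$

Put $c_i=(A_iV,A_i^\top U)\Lambda^{-1/2}$, which satisfies $\|c_i\|^2\le2kB$. Then
$$
g_i=r_ic_i,\qquad G_iz=\langle A_i,Dh\rangle c_i+r_i(A_iK,A_i^\top H)\Lambda^{-1/2}.
$$
We also have $\mathbb E\langle A_i,Dh\rangle^2\le2\|z\|^2$ and $|\langle A_i,Dh\rangle|\le2\sqrt{kB}\|z\|$. Together with (13), these give
$$
\mathbb E\|G_iz\|^2\le9kB\|z\|^2\quad\text{for all }z, \tag{17}
$$
$$
\mathbb E\|\nabla p_i(z)\|^2\le20kB,\qquad\|\nabla p_i(z)\|\le7kB/\alpha\quad\text{for }\|z\|\le1. \tag{18}
$$

Note that $\gamma T=N$ and $\gamma^2TkB=N^{-5}$. Let $\theta\le T$ be the stopping time of the inner loop. By (18), each inner step has length at most $7/(\alpha N^6)\le\rho$. Hence $\|z_\theta\|\le2\rho\le1$, and the outer step is taken. We say that the loop *exits* if $\|z_\theta\|>\rho$.

**Step 3: negative curvature forces an exit.** Suppose that $\lambda:=-\lambda_{\min}(G)\ge\mu/4$, with unit eigenvector $v$. Extend the sample sequence to length $T$, and put
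$$
\Phi=(I-\gamma G_{i_{T-1}})\cdots(I-\gamma G_{i_0}),\qquad m=(1+\gamma\lambda)^T\ge e^{\mu N/8}.
$$
By independence and (17),
$$
\mathbb E\langle v,\Phi v\rangle=m,\qquad
\mathbb E\|\Phi v\|^2\le\big((1+\gamma\lambda)^2+9\gamma^2kB\big)^T\le m^2e^{9N^{-5}} .
$$
Chebyshev's inequality gives $\|\Phi^\top v\|\ge\langle v,\Phi v\rangle\ge m/2$ with probability at least $0.9$.

The vector $z_0$ is independent of $\Phi$, and is uniform on a sphere in dimension at most $dk$. Its component along a fixed unit vector has magnitude at least $N^{-3}/(10\sqrt{dk})$ with probability at least $0.9$. Hence, with probability at least $0.8$,
$$
\|\Phi z_0\|\ge\frac{e^{\mu N/8}}{20N^3\sqrt{dk}}>\rho ,
$$
where the last inequality uses $N\ge N_*$.

Run the recursion without stopping from $z_0$ and from $-z_0$, using the same samples. The final points differ by $2\Phi z_0$. On the event above, at least one of the two runs leaves the ball of radius $\rho$. The runs have the same law, so the loop exits with probability at least $0.4$.

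**Step 4: the model decreases.** Define
$$
\mathcal D=\gamma\,\mathbb E\sum_{j<\theta}\|\nabla p(z_j)\|^2 .
$$
We claim that $\mathcal D\ge N^{-4}/4$. Split $z_\theta-z_0$ into its drift and a martingale. Cauchy–Schwarz and (18) give
$$
\big(\mathbb E\|z_\theta-z_0\|^2\big)^{1/2}\le\sqrt{N\mathcal D}+\sqrt{20N^{-5}} .
$$

If the loop exits with probability at least $0.4$, the left side is at least $\sqrt{0.4}\,(\rho-N^{-3})\ge0.6\rho$. Then $\sqrt{N\mathcal D}\ge\rho/2$, which is the claim.

Otherwise, Step 3 and (16) give $\|g\|\ge\mu^{3/2}/4\ge4\rho$. So $\|\nabla p\|\ge\rho$ throughout the ball of radius $\rho$. Also $\theta=T$ with probability at least $0.6$. Thus $\mathcal D\ge0.6N\rho^2$, and the claim holds again.

By symmetry, $\mathbb Ep(z_0)\le\frac32N^{-6}$. Expand the quadratic $p$ along each step, using $\|G\|_2\le3$ and (18), to get
$$
\mathbb Ep(z_\theta)\le\tfrac32N^{-6}-\mathcal D+30N^{-5}.
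$$
The model error is at most $(2\rho)^3=8N^{-9/2}$. Since $f(w)\le1/2$ in our normalization, on $\mathcal G$ we have
$$
\mathbb E[f(w^+)\mid\hat s]\le f(w)-\tfrac15N^{-4}\le\big(1-\tfrac25N^{-4}\big)f(w).
$$
Adding (15) gives the contraction in part 1. Each round uses at most $2T$ samples, and $\lceil3N^4\log(1/\varepsilon)\rceil$ rounds suffice.

**Step 5: the increasing schedule.** Let $t_*=\lceil N_*^8\rceil$. Use (14) for the first $t_*$ rounds and part 1 afterwards. Since $\lceil j^{1/8}\rceil^4\le16\sqrt j$,
$$
\mathbb Ef(w^t)\le18^{t_*}\exp\Big(-\frac1{48}\sum_{j=t_*+1}^tj^{-1/2}\Big)f(w^0).
$$
Thus $t=O\big((N_*^8+\log(1/\varepsilon))^2\big)$ rounds suffice. They use $O(kB\,t^{15/8})$ samples, which proves part 2. ∎
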